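\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}
\newcommand{\con}[1]{\stackrel{#1}{\frown}}
\DeclareMathOperator{\Tr}{Tr}

\title{Sharp multidimensional semicircular approximation\\ on Wigner chaos}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the leading term of the free quadratic Wasserstein distance between a vector of self-adjoint multiple Wigner integrals and the semicircular family with the same covariance. Suppose that all components have a fixed order $q$ and that the covariance is the identity. Then the distance tends to zero if and only if the Hilbert--Schmidt norms of the third and fourth free cumulant tensors do, and in that case it is equivalent to $(\|\kappa_3\|^2/9+\|\kappa_4\|^2/16)^{1/2}$, however fast the dimension grows. For a general covariance, a weighted formula holds when the standardized cumulants are small, uniformly in the dimension and the covariance. For components of different orders at most $q$, the formula involves the cumulants up to order $2q$, and our constants depend on $q$ and on the dimension. With such constants we also obtain a two-sided estimate for every target covariance, singular or not, with no smallness assumption.
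\end{abstract}

{\bf 2020 AMS Classification Numbers:} 46L54, 60H05, 60F05.

\section{Introduction}

On a fixed Wiener chaos, convergence to the normal law is decided by the second and fourth moments. This theorem of Nualart and Peccati \cite{NuP} was extended to vectors by Peccati and Tudor \cite{PT}, and the speed of convergence is now well understood. Bierm\'e, Bonami, Nourdin and Peccati \cite{BBNP} showed for a smooth distance that it is comparable to $\max(|\kappa_3|,\kappa_4)$, and Nourdin and Peccati \cite{NP} proved the same in total variation. Versions for vectors of fixed dimension in one chaos are given in \cite{Ch,CCL}.

\bigbreak
In free probability the Wiener chaos is replaced by the Wigner chaos of Biane and Speicher \cite{BS}. Its fourth moment theorem is due to Kemp, Nourdin, Peccati and Speicher \cite{KNPS}, and the multidimensional version to Nourdin, Peccati and Speicher \cite{NPS}. The first rates \cite{KNPS,BC} concerned a smooth distance. For one integral, C\'ebron \cite{C} bounded the quadratic Wasserstein distance by a multiple of $\kappa_4^{1/4}$, and by a multiple of $\kappa_4^{1/2}$ for fully symmetric kernels. Chen and Li \cite{CL} recently applied his method to sums of two integrals of opposite parity.

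For a vector $F$ of Wigner integrals with invertible covariance $C$, the main theorem of Diez \cite{D} states that
\begin{equation}\label{diez}
d_W(F,S_C)\le \|C\|_{\op}^{1/2}\|C^{-1}\|_{\op}\,M(F).
\end{equation}
Here $d_W$ is the distance of Biane and Voiculescu \cite{BV}, $S_C$ is a semicircular family of covariance $C$, and $M(F)$ is built from the variances and the fourth roots of the fourth free cumulants of the components. All these free estimates are upper bounds. The bound \eqref{diez} grows with the dimension and deteriorates as $C$ becomes singular. The singular case is the second open problem of \cite{D}.

\bigbreak
We replace \eqref{diez} by an asymptotic equality. If the components have a common order $q$ and $C$ is the identity, it reads
\[
d_W(F,S)=\bigl(1+O_q(\theta^{1/2})\bigr)\Bigl(\frac{\|\kappa_3\|^2}{9}+\frac{\|\kappa_4\|^2}{16}\Bigr)^{1/2}
\qquad\text{as }\theta=\|\kappa_3\|+\|\kappa_4\|\to0,
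\]
where $\|\kappa_m\|$ is the Hilbert--Schmidt norm of the tensor of joint free cumulants of order $m$. Theorem \ref{same} gives the formula for every covariance, with a relative error that depends neither on the covariance nor on the dimension.

Theorem \ref{mixed} treats components of arbitrary orders at most $q$, which is the setting of \cite{D}. The cumulants up to order $2q$ are then needed, and our constants depend on $q$ and on the dimension $n$. With such constants, Corollary \ref{singular} gives the exact order of $d_W(F,S_C)$ for all such $F$ and all positive semidefinite $C$. In particular the factors involving $C$ in \eqref{diez} can be removed, which answers the question of \cite{D} for $d_W$ itself. Unlike those of \cite{D}, our constants depending on $q$ and $n$ are not made explicit.

\bigbreak
The proofs do not use Stein kernels. For the upper bound we interpolate linearly between the cumulants of the two laws and integrate a velocity field. Perturbative free transport goes back to Guionnet and Shlyakhtenko \cite{GS}, and transport by a flow to Dabrowski, Guionnet and Shlyakhtenko \cite{DGS}; both papers start from a potential. Perturbations of the semicircular $R$-transform in one variable were studied by Bercovici and Voiculescu \cite{BeV}. Our estimates are independent of the dimension because we expand everything in the free Appell polynomials of Anshelevich \cite{A}, taken with respect to the moving law. We then bound the higher cumulants of Wigner integrals by powers of the fourth, in the spirit of \cite{BBNP}. The lower bound comes from expanding the cumulants along an arbitrary coupling.

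\section{Definitions and notations}

All tuples consist of bounded self-adjoint elements of a von Neumann algebra with a faithful normal tracial state $\tau$. We write $\|\cdot\|_2$ for the norm of $L^2(\tau)$ and $\kappa_m$ for the free cumulants, and we abbreviate $\kappa_4(X)=\kappa_4(X,X,X,X)$. The distance $d_W(X,Y)$ is the infimum of $(\sum_i\|X_i'-Y_i'\|_2^2)^{1/2}$ over all tuples $X',Y'$ in a common tracial space with the laws of $X$ and $Y$. It satisfies the triangle inequality \cite{BV}. The letter $S$ denotes a standard semicircular family, and $S_C=C^{1/2}S$.

The symbol $\|\cdot\|$ is the Euclidean norm of an array or the $L^2$ norm of a kernel. By the Cauchy--Schwarz inequality, a contraction of two arrays or kernels along common indices has norm at most the product of their norms.

A word $u=u_1\cdots u_m$ in the letters $1,\dots,n$ has length $|u|=m$ and reversal $u^*$. In sums over factorizations such as $u=u'u''$, empty factors are allowed unless we say otherwise.

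\begin{definition}\label{def}
A tuple $G=(G_1,\dots,G_n)$ is \emph{standardized} if $\tau(G_i)=0$ and $\tau(G_iG_j)=\delta_{ij}$. Given such a tuple and numbers $\sigma_i>0$, put $\sigma G=(\sigma_iG_i)_i$ and, for $|u|=m\ge3$,
\begin{gather*}
\kappa(u)=\kappa_m(G_{u_1},\dots,G_{u_m}),\qquad \Lambda(u)=\sigma_{u_1}^{-2}+\dots+\sigma_{u_m}^{-2},\\
\|\kappa_m\|^2=\sum_{|u|=m}|\kappa(u)|^2,\qquad
D_m^2=\frac1m\sum_{|u|=m}\frac{|\kappa(u)|^2}{\Lambda(u)}.
\end{gather*}
\end{definition}

If all $\sigma_i=1$, then $D_m=\|\kappa_m\|/m$. We have $\kappa(u^*)=\overline{\kappa(u)}$, and $\kappa(u)$ is invariant under rotations of $u$. Averaging over rotations gives
\begin{equation}\label{cyc}
\sum_{i}\sum_{|w|=m-1}\sigma_i^{-2}\,\frac{|\kappa(iw)|^2}{\Lambda(iw)^2}=D_m^2 .
\end{equation}

Let $\PP=\mathbb C\langle x_1,\dots,x_n\rangle$, with monomials $x_u$ and free difference quotients $\partial_ix_u=\sum_{u=u'iu''}x_{u'}\otimes x_{u''}$. Let $\mu$ be a unital linear functional on $\PP$ with $\mu(x_i)=0$ and free cumulants $k(u)$. We do not require positivity, and the scalars may be extended to $\mathbb C[t]$. For $w=w_1\cdots w_s$ define a linear functional $c_w$ by
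\[
c_w(x_u)=\sum_{u=u^0w_1u^1\cdots w_su^s}\mu(x_{u^0})\cdots\mu(x_{u^s}).
\]
In words, we mark letters that spell $w$ and apply $\mu$ to each gap. Since $c_w(x_u)=\delta_{wu}$ for $|w|\ge|u|$, there are unique polynomials $A_u$ with $c_w(A_u)=\delta_{wu}$ for all $w$, and $p=\sum_wc_w(p)A_w$ for every $p$. These are the free Appell polynomials of $\mu$ \cite{A}. For instance $A_\emptyset=1$, $A_i=x_i$ and $A_{ij}=x_ix_j-k(ij)$. If $\mu$ is hermitian, then $c_w(p^*)=\overline{c_{w^*}(p)}$ and $A_u^*=A_{u^*}$.

Put $\Gamma(u,v)=\mu(A_uA_v)$. We prove the identities that we need; see \cite{A} for the general theory.

\begin{lemma}\label{appell}
{\rm(a)} $\partial_iA_u=\sum_{u=u'iu''}A_{u'}\otimes A_{u''}$, and $A_uA_v=\sum_{u=u'u'',\,v=v'v''}\Gamma(u'',v')A_{u'v''}$.

{\rm(b)} $\mu(x_ip)=\sum_wk(iw)c_w(p)$. If $\mu$ is the law of $X$ and $y$ lies in the same algebra as $X$, then $\tau(yA_w(X))=\kappa_{s+1}(y,X_{w_1},\dots,X_{w_s})$, where $s=|w|$.

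{\rm(c)} $\Gamma(u,v)=\sum k(u^1v^1)\cdots k(u^sv^s)$. The sum runs over $s\ge0$ and over all factorizations $u=u^s\cdots u^1$, $v=v^1\cdots v^s$ into nonempty words.
\end{lemma}

\begin{proof}
The first formula follows from $(c_w\otimes c_{w'})\partial_i=c_{wiw'}$. Use it repeatedly to compute $c_w(A_uA_v)$. Since $\mu(A_z)=0$ for $z\ne\emptyset$, every gap must be empty except the one where the two factors meet. This gives the second formula.

For (b), sort the terms of the moment-cumulant formula by the block of the first variable.

By (a) and (b),
\begin{equation}\label{rec}
x_iA_v=A_{iv}+\sum_{v=v'v''}k(iv')A_{v''},
\end{equation}
and symmetrically for $A_ux_i$. Computing $\mu(A_ux_iA_v)$ in two ways gives
\[
\Gamma(ui,v)+\sum_{u=u'u''}k(u''i)\Gamma(u',v)=\Gamma(u,iv)+\sum_{v=v'v''}k(iv')\Gamma(u,v'').
\]
Together with $\Gamma(\emptyset,v)=\delta_{\emptyset v}$, this determines $\Gamma$. The expression in (c) satisfies the same relations, both sides being equal to $\sum k(u''iv')\Gamma(u',v'')$.
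\end{proof}

For the law of $S$, \eqref{rec} shows that the $A_u(S)$ are the Wick products. They are orthonormal, and they satisfy the Haagerup inequality \cite[Theorem 5.3.4]{BS}:
\begin{equation}\label{haag}
\Bigl\|\sum_{|u|=s}a(u)A_u(S)\Bigr\|_{\op}\le(s+1)\|a\|.
\end{equation}

\section{A transport inequality for free cumulants}

The result of this section applies to general tuples.

\begin{theorem}\label{transport}
Let $G$ be a standardized tuple with $\eps:=\sum_{m\ge3}9^m\|\kappa_m\|\le1/4$. Then, for all $\sigma_i>0$,
\[
d_W(\sigma G,\sigma S)\le\Bigl(\sum_{m\ge3}D_m^2\Bigr)^{1/2}+\eps\sum_{m\ge3}9^mD_m .
\]
\end{theorem}

\begin{proof}
Fix $M\ge3$ and, until the last paragraph, replace $\kappa(u)$ by $0$ for $|u|>M$. We keep the original values of $\eps$ and $D_m$ as upper bounds. Let $\mu:\PP\to\mathbb C[t]$ have the cumulants
\[
k(i)=0,\qquad k(ij)=\delta_{ij},\qquad k(u)=t\kappa(u)\quad(|u|\ge3).
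\]
This functional is tracial and hermitian, with $t^*=t$. At $t=0$ it is the law $\mu_0$ of $S$. We use its $c_w$, $A_u$ and $\Gamma$, and extend all maps to the algebra $\PP[[t]]$ of formal series. The flow is first built formally, so we do not need to know that $\mu$ is positive.

\medskip\noindent\emph{Step 1: norms.}
For a finite family $p=(p_\alpha)$ in $\PP[[t]]$ and $2\le r\le8$, set
\[
N_r(p)=\sum_{j,s\ge0}r^{j+s}\,\bigl\|\bigl([t^j]c_w(p_\alpha)\bigr)_{\alpha,\,|w|=s}\bigr\|\in[0,\infty],
\]
where $[t^j]$ extracts a coefficient. Let $\Gamma_{ab}$ be the matrix $(\Gamma(u,v))_{|u|=a,|v|=b}$. By Lemma \ref{appell}(c), it is a sum of tensor products of cumulant arrays viewed as matrices. Hence
\begin{equation}\label{gamma}
\sum_{j,a,b}r^{j-a-b}\|[t^j]\Gamma_{ab}\|_{\op}\le\sum_{s\ge0}\Bigl(r^{-2}+\sum_{m\ge3}(m-1)r^{1-m}\|\kappa_m\|\Bigr)^s\le2 .
\end{equation}
By Lemma \ref{appell}(a), multiplication consists of applying some $\Gamma_{ab}$ to one coefficient array and contracting the result with the other. Therefore
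\begin{equation}\label{prod}
N_r\Bigl(\bigl(\textstyle\sum_ip_ip'_{i\alpha}\bigr)_\alpha\Bigr)\le2N_r(p)N_r(p').
\end{equation}

\medskip\noindent\emph{Step 2: the dual basis.}
The matrix $(\Gamma(u^*,v))$ is the identity modulo $t$, and $[t^j]\Gamma(u,v)=0$ when $|u|$ and $|v|$ differ by more than $jM$. It is thus inverted by a formal Neumann series. So the form $(y,p)\mapsto\mu(yp)$ is nondegenerate, and there are unique $B_w\in\PP[[t]]$ with
\[
\mu(B_wp)=c_w(p)\qquad\text{for all }p.
\]
The $B_i$ are formal conjugate variables in the sense of Voiculescu \cite{V}. Put $\eta_i=B_i-x_i$. Lemma \ref{appell}(b) says that $x_i=\sum_wk(iw)B_w$, that is,
\begin{equation}\label{eta}
\eta_i=-t\sum_{|w|\ge2}\kappa(iw)B_w .
\end{equation}
Since $c_i=(\mu\otimes\mu)\partial_i$, the Leibniz rule gives
\[
\mu(B_iB_wp)=\mu\bigl([(\mu\otimes\mathrm{id})\partial_iB_w]\,p\bigr)+c_{wi}(p).
\]
Thus $B_{wi}=B_iB_w-(\mu\otimes\mathrm{id})\partial_iB_w$. The subtracted term cancels the term $|v'|=1$ of \eqref{rec}, and so
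\[
B_{wi}=(\ell_i+R_i)B_w,\qquad \ell_iA_v=A_{iv},\qquad R_iA_v=\eta_iA_v+t\sum_{v=v'v'',\,|v'|\ge2}\kappa(iv')A_{v''}.
\]

Put $\zeta=2N_8(\eta)+\eps$. The map $(y_{i\alpha})\mapsto(\sum_i\ell_iy_{i\alpha})$ multiplies $N_8$ by $8$. By \eqref{prod}, the same map with $R_i$ multiplies it by at most $\zeta$. Take a scalar array $b(\alpha,w)$ with $|w|=s$, view it as a family of constants, and apply these maps to $w_1,\dots,w_s$ in turn. As $\ell_{w_s}\cdots\ell_{w_1}1=A_{w^*}$, we get
\begin{align}
N_8\Bigl(\sum_wb(\cdot,w)B_w\Bigr)&\le(8+\zeta)^s\|b\|,\label{B1}\\
N_8\Bigl(\sum_wb(\cdot,w)(B_w-A_{w^*})\Bigr)&\le\bigl((8+\zeta)^s-8^s\bigr)\|b\|.\label{B2}
\end{align}

These inequalities also hold if $N_8$ is replaced throughout, including in $\zeta$, by its partial sum $N_8^J$ over $j\le J$. We have $N_8^0(\eta)=0$. If $N_8^J(\eta)\le\eps$, then the corresponding $\zeta$ is at most $3\eps<1$, and \eqref{eta} and \eqref{B1} give
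\[
N_8^{J+1}(\eta)\le8\sum_m9^{m-1}\|\kappa_m\|\le\eps.
\]
By induction $N_8(\eta)\le\eps$ and $\zeta\le3\eps$. The right sides of \eqref{B1} and \eqref{B2} are therefore at most $9^s\|b\|$ and $3\eps\,9^s\|b\|$.

\medskip\noindent\emph{Step 3: the velocity field.}
Define
\[
b(i,w)=\frac{\sigma_i^{-2}}{\Lambda(iw)}\,\kappa(iw)\quad(|w|\ge2),\qquad V_i=\sum_wb(i,w)B_w .
\]
Then $N_8(V)\le\eps$ by \eqref{B1}. Since $b(i,w^*)=\overline{b(i,w)}$, we have $\mu(V_i^*p)=\mu(V_ip)$ for all $p$, and so $V_i^*=V_i$. Let $\partial_V$ be the $\mathbb C[[t]]$-linear derivation with $\partial_Vx_i=V_i$, and let $\nabla=\frac d{dt}+\partial_V$. We claim that
\begin{equation}\label{cont}
\frac d{dt}\mu(p)=\mu(\nabla p),\qquad p\in\PP[[t]].
\end{equation}
It suffices to take $p=x_u$, say with $|u|=s$. For $I\subset\{1,\dots,s\}$, let $\Pi_I$ be the product of the values of $\mu$ on the cyclic gaps of $u$ between consecutive elements of $I$. Differentiating the moment-cumulant formula gives $\frac d{dt}\mu(x_u)=\sum_{|I|\ge3}\kappa(u|_I)\Pi_I$. On the other hand, by traciality,
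\[
\mu(\partial_Vx_u)=\sum_{a=1}^s\mu(V_{u_a}x_{u_{a+1}}\cdots x_{u_s}x_{u_1}\cdots x_{u_{a-1}})
=\sum_{|I|\ge3}\sum_{a\in I}\frac{\sigma_{u_a}^{-2}}{\Lambda(u|_I)}\,\kappa(u|_I)\Pi_I .
\]
The weights add up to one, which proves \eqref{cont}.

\medskip\noindent\emph{Step 4: convergence of the flow.}
Write a dot for $d/dt$. By Lemma \ref{appell}(a),
\[
\nabla A_u=\dot A_u+\sum_i\sum_{u=u'iu''}A_{u'}V_iA_{u''}.
\]
Apply $c_w$, and separate the markings according to whether a letter of the inserted factor $V_i$ is marked. If none is, then $\partial_V$ acts inside a single gap. By \eqref{cont} these terms add up to $\dot c_w(A_u)$. This cancels $c_w(\dot A_u)$, because $c_w(A_u)$ is constant. The other markings are evaluated as in Lemma \ref{appell}(a), and we obtain
\begin{equation}\label{nabla}
\nabla A_u=\sum_i\ \sum_{u=u^1u^2\,i\,u^3u^4}\ \sum_{\substack{z^1,z^2,z^3\\ z^2\ne\emptyset}}
c_{z^1z^2z^3}(V_i)\,\Gamma(u^2,z^1)\,\Gamma(z^3,u^3)\,A_{u^1z^2u^4}.
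\end{equation}

No two letters of $u$ are contracted with each other in \eqref{nabla}. This is why the dimension does not appear. Indeed, let $p=t^j\sum_{|u|=s}a(u)A_u$. Fix the position of $i$, the lengths of all factors and the powers of $t$. The corresponding term is a contraction of $a$ with a coefficient array of $V$ to which two blocks of $\Gamma$ have been applied. By \eqref{gamma},
\[
N_r(\nabla p)\le\bigl(j+4sN_r(V)\bigr)r^{j+s-1}\|a\|\le(j+s)r^{j+s-1}\|a\|.
\]
It follows that $N_r(\nabla p)\le N_{r'}(p)/(r'-r)$ for all $p$ and $2\le r<r'\le8$. As in the classical Cauchy--Kovalevskaya argument, we divide $[2,8]$ into $j$ equal parts and get
\begin{equation}\label{CK}
N_2(\nabla^jx_i)\le8\,(j/6)^j\le8\cdot2^{-j}j!.
\end{equation}

Set $\Theta p=\sum_j\frac{t^j}{j!}(\nabla^jp)|_{t=0}$. Since $\nabla$ is a derivation that commutes with $*$, the map $\Theta$ is a unital $*$-homomorphism. It satisfies $\frac d{dt}\Theta=\Theta\nabla$, and \eqref{cont} gives $\mu_0(\Theta p)=\mu(p)$.

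By \eqref{haag}, $\|p|_{t=0}(S)\|_{\op}\le N_2(p)$. So by \eqref{CK} the series $Y_i(t)=(\Theta x_i)(S)$ converges in operator norm for $|t|<2$. For $t\in[0,1]$ its sum is self-adjoint and has norm at most $16$. Comparing Taylor series, we find
\[
\tau\bigl(p(Y(t))\bigr)=\mu(p)\quad(p\in\PP),\qquad \tau\bigl(\dot Y_i(t)^2\bigr)=\mu(V_i^2)=\sum_wb(i,w)c_w(V_i).
\]
In particular $Y(0)=S$, and $Y(1)$ has the same moments as $G$ up to degree $M$.

\medskip\noindent\emph{Step 5: the cost.}
Write $V_i=\sum_wb(i,w)A_{w^*}+W_i$, so that $c_w(V_i)=\overline{b(i,w)}+c_w(W_i)$. By \eqref{cyc}, the array $(\sigma_ib(i,w))_{i,\,|w|=m-1}$ has norm at most $D_m$. Hence \eqref{B2} gives
\[
N_8(\sigma W)\le E':=\eps\sum_m9^mD_m.
\]
With $E^2=\sum_mD_m^2$, we obtain for $t\in[0,1]$
\[
\sum_i\sigma_i^2\|\dot Y_i(t)\|_2^2\le E^2+EE'\le(E+E')^2 .
\]
Integration in $t$ gives $\sum_i\sigma_i^2\|Y_i(1)-S_i\|_2^2\le(E+E')^2$.

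Finally let $M\to\infty$. The tuples $(Y(1),S)$ are uniformly bounded, so their joint moments converge along a subsequence. By the GNS construction, the limit is the law of a coupling of $G$ and $S$ in a tracial von Neumann algebra. This coupling satisfies the same bound.
\end{proof}

\section{Wigner--It\^o chaos and its cumulants}

We use the following facts from \cite{BS,KNPS}. The Wigner integral $I_p:L^2(\mathbb R_+^p)\to L^2(\tau)$ is an isometry, integrals of different orders are orthogonal, and $\|I_p(f)\|_{\op}\le(p+1)\|f\|$. The integral is self-adjoint exactly when $f$ is mirror-symmetric, that is, $f(t_1,\dots,t_p)=\overline{f(t_p,\dots,t_1)}$. The product formula is
\[
I_p(f)I_{p'}(g)=\sum_{r=0}^{p\wedge p'}I_{p+p'-2r}(f\con rg),
\]
where $f\con rg$ integrates the last $r$ variables of $f$ against the first $r$ variables of $g$ in nested order.

Let $M_r(f)$ be the integral operator with kernel $f$ that integrates the last $r$ variables. For mirror-symmetric $f$, the contraction $f\con rf$ is the kernel of $M_r(f)M_r(f)^*$, up to the order of the variables. In terms of the Schatten $4$-norm,
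\begin{equation}\label{schatten}
\|M_r(f)\|_{\op}^4\le\|M_r(f)\|_{\mathcal S_4}^4=\|f\con rf\|^2,\qquad
\kappa_4(I_p(f))=\sum_{r=1}^{p-1}\|M_r(f)\|_{\mathcal S_4}^4 .
\end{equation}

Given kernels $h_1,\dots,h_m$ of orders $p_1,\dots,p_m\ge1$, place $m$ \emph{vertices} around a circle, the $v$th consisting of $p_v$ consecutive \emph{legs}. A \emph{diagram} $\pi$ is a non-crossing pairing of the legs in which each chord joins two different vertices. The moment $\tau(I_{p_1}(h_1)\cdots I_{p_m}(h_m))$ is the sum over all diagrams of the integrals $\int_\pi h_1\otimes\dots\otimes h_m$, in which paired variables are identified \cite{KNPS}.

In a diagram, two disjoint connected sets of vertices cannot interlace on the circle. The connected components thus form a non-crossing partition, and the moment-cumulant formula yields
\begin{equation}\label{conn}
\kappa_m\bigl(I_{p_1}(h_1),\dots,I_{p_m}(h_m)\bigr)=\sum_{\pi\text{ connected}}\int_\pi h_1\otimes\dots\otimes h_m .
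\end{equation}
If all $p_v\le q$, this sum has at most $2^{qm}$ terms. From now on $q\ge2$. The next lemma holds for kernels over any $\sigma$-finite measure space.

\begin{lemma}\label{diagram}
Let $h_1,\dots,h_m$ be mirror-symmetric, of orders $p_v\le q$. Assume that $\|h_v\con rh_w\|\le\delta^2$ for all $v,w$, equal or not, and all $1\le r\le p_v\wedge p_w$ with $2r<p_v+p_w$. Let $\pi$ be a connected diagram.

{\rm(a)} If all $p_v=q$ and $m\ge4$, then $|\int_\pi h_1\otimes\dots\otimes h_m|\le\delta^m$.

{\rm(b)} If all $\|h_v\|\le1$, $\delta\le1$ and $m>2q$, then $|\int_\pi h_1\otimes\dots\otimes h_m|\le\delta^{4+(m-2q)/(q-1)}$.
\end{lemma}

Part (a) makes no assumption on the norms $\|h_v\|$. This will be essential.

\begin{proof}
Call a proper subset $J$ of the vertices a \emph{piece} if it is a cyclic interval and is connected by its internal chords. Let $h_J$ be the kernel obtained by integrating along these chords. The remaining legs of $J$ are called \emph{open}. Since $\pi$ is connected, $J$ has an open leg.

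Suppose that $|J|\ge2$ and that $v\in J$ has an open leg. Let $J_1,\dots,J_s$ be the connected components of $J\setminus\{v\}$. Each is joined to $v$, so $s\le q-1$. Each $J_a$ is an interval: otherwise it would interlace with the connected set formed by $J\setminus J_a$ and a neighbour of $v$ outside $J$. So each $J_a$ is a piece lying on one side of $v$.

Since chords do not cross, the legs of $v$ joined to the pieces on its left form an initial segment of its legs. Those joined to the pieces on its right form a final segment. Both segments are proper, and at least one is nonempty. By \eqref{schatten}, $h_v$ acts on the variables of that segment as an operator of norm at most $\delta$. Using the Cauchy--Schwarz inequality for the other segment, we get
\begin{equation}\label{remove}
\|h_J\|\le\delta\prod_{a=1}^s\|h_{J_a}\|.
\end{equation}
Note also that if two consecutive vertices $v,v+1$ are joined, then their common chords form a contraction $h_v\con rh_{v+1}$. Connectedness forces $2r<p_v+p_{v+1}$, so this contraction has norm at most $\delta^2$.

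In case (a) we show by induction that $\|h_J\|\le\delta^{|J|}$ for $|J|\ge2$. The case $|J|=2$ has just been noted. Let $|J|\ge3$ and choose $v$ as above. Suppose that some $J_a$ is a singleton $\{v'\}$. Then $v'$ shares at most $q-1$ chords with $v$ and none with the rest of $J$. So $v'$ has an open leg and $J\setminus\{v'\}$ is connected, and we remove $v'$ instead of $v$. We may thus assume that no $J_a$ is a singleton, and \eqref{remove} completes the induction.

In case (b) we show that $\|h_J\|\le\delta^{1+(|J|-1)/(q-1)}$ for $|J|\ge2$. If all $J_a$ are singletons, then $|J|\le q$ and $J$ contains two consecutive joined vertices. Hence $\|h_J\|\le\delta^2$, which is enough. Otherwise \eqref{remove} and induction give an exponent of at least
\[
2+\sum_a\frac{|J_a|-1}{q-1}=2+\frac{|J|-1-s}{q-1}\ge1+\frac{|J|-1}{q-1}.
\]

Finally, the simple graph underlying $\pi$ is not a star. Its centre would need $q(m-1)$ legs in case (a), and at least $m-1>q$ legs in case (b). A connected graph on at least four vertices that is not a star has two disjoint edges. Adding the other vertices to them one at a time, we split the vertices into two connected sets $J,J'$, each of size at least two. These sets do not interlace, so they are pieces. Both assertions now follow from $|\int_\pi h_1\otimes\dots\otimes h_m|\le\|h_J\|\|h_{J'}\|$.
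\end{proof}

\begin{proposition}\label{cumulants}
Let $G_i=I_{q_i}(g_i)$, $1\le i\le n$, be a standardized tuple with all $q_i\le q$, and put $\beta=\|\kappa_4\|$.

{\rm(a)} If all $q_i=q$, then $\|\kappa_m\|\le2^{qm}\beta^{m/4}$ for $m\ge4$.

{\rm(b)} If $\beta\le1$, then $\|\kappa_m\|\le(2^q\sqrt n)^m\beta^{1+(m-2q)/(4q-4)}$ for $m>2q$.

{\rm(c)} For $|u|\ge3$, $|\kappa(u)|\le2^{q|u|}\max_a\kappa_4(G_{u_a})^{1/4}\le2^{q|u|}\beta^{1/4}$.
\end{proposition}

\begin{proof}
(a) Let $Q_r$ be the Gram matrix of the kernels $g_i\con rg_j$, indexed by the pairs $(i,j)$. The product formula gives $\kappa(jikl)=\sum_{r=1}^{q-1}Q_r(ij,kl)$. The $Q_r$ are positive semidefinite, so each has Hilbert--Schmidt norm $\|Q_r\|\le\beta$.

Define a mirror-symmetric kernel of order $q$ over $\mathbb R_+^2$ by
\[
P\bigl((s_1,t_1),\dots,(s_q,t_q)\bigr)=\sum_ig_i(s_1,\dots,s_q)\,\overline{g_i(t_1,\dots,t_q)} .
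\]
Expanding the sums shows that $\|P\con rP\|=\|Q_r\|$ and that, for every diagram $\pi$,
\[
\sum_{|u|=m}\Bigl|\int_\pi g_{u_1}\otimes\dots\otimes g_{u_m}\Bigr|^2=\int_\pi P^{\otimes m}.
\]
For connected $\pi$, Lemma \ref{diagram}(a) with $\delta^2=\beta$ bounds this by $\beta^{m/2}$. Now use \eqref{conn}.

(b) By the product formula, $\kappa(jiij)$ is the sum of $\|g_i\con rg_j\|^2$ over $1\le r\le q_i\wedge q_j$ with $2r<q_i+q_j$. So Lemma \ref{diagram}(b) applies with $\delta^4=\beta$ to each of the $n^m$ entries of $\kappa_m$.

(c) Every non-crossing pairing joins two consecutive legs. So every connected diagram contains a contraction $g_i\con rg_j$ of consecutive vertices with $r\ge1$ and, say, $r<q_j$. The integral is at most $\|g_i\con rg_j\|$, and this is at most $\kappa_4(G_j)^{1/4}$ by \eqref{schatten}.
\end{proof}

\section{The Wasserstein distance on Wigner chaos}

Let $F=(I_{q_1}(f_1),\dots,I_{q_n}(f_n))\ne0$ have mirror-symmetric kernels, orders $1\le q_i\le q$ and covariance $C_F$. Write $S_F=S_{C_F}$. Integrals of different orders are orthogonal. Hence there is an orthogonal matrix $O$, mixing only components of the same order, such that
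\[
OF=(\sigma_1G_1,\dots,\sigma_{n'}G_{n'},0,\dots,0),
\]
up to the order of the coordinates. Here $\sigma_1\ge\dots\ge\sigma_{n'}>0$, and $G$ is a standardized tuple of Wigner integrals. Clearly $d_W(F,S_F)=d_W(\sigma G,\sigma S)$. Below, $\|\kappa_m\|$ and $D_m$ are those of Definition \ref{def} for $G$ and $\sigma$. They do not depend on the choice of $O$.

\begin{theorem}\label{same}
Suppose that all $q_i=q$. Put $\theta=\|\kappa_3\|+\|\kappa_4\|$ and $D=(D_3^2+D_4^2)^{1/2}$. There is a constant $K$, depending only on $q$, such that
\[
d_W(F,S_F)\ge\frac{D}{1+K\theta},\qquad\text{and}\qquad d_W(F,S_F)\le(1+K\theta^{1/2})\,D\quad\text{if }\theta\le1/K .
\]
\end{theorem}

\begin{theorem}\label{mixed}
For arbitrary orders $q_i\le q$, put $\beta=\|\kappa_4\|$ and $D=(\sum_{m=3}^{2q}D_m^2)^{1/2}$. There is a constant $K$, depending only on $q$ and $n$, such that $\beta\le K$ and
\[
\frac{D}{1+K\beta^{1/(2q)}}\le d_W(F,S_F)\le\bigl(1+K\beta^{1/(2q)}\bigr)D .
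\]
\end{theorem}

By Proposition \ref{cumulants}(c), in fixed dimension $\beta\to0$ as soon as every $\kappa_4(G_i)\to0$.

In the proofs, $K$ may change from line to line, with the dependence allowed in the theorem concerned. We put $L=4$ for Theorem \ref{same} and $L=2q$ for Theorem \ref{mixed}. The following lemma contains both lower bounds.

\begin{lemma}\label{lower}
Let $G$ and $S$ be coupled in any tracial space. Put $\Delta=G-S$ and $d^2=\sum_i\sigma_i^2\|\Delta_i\|_2^2$. Then $D\le(1+K\theta)d$ in the setting of Theorem \ref{same}, and $D\le(1+K\beta^{1/4})d$ in the setting of Theorem \ref{mixed}.
\end{lemma}

\begin{proof}
Put $a(u)=\overline{\kappa(u)}/\Lambda(u)$. For any two positions $j\ne l$,
\begin{equation}\label{weight}
|a(u)|\le\sigma_{u_j}\sigma_{u_l}|\kappa(u)|.
\end{equation}
For $3\le m\le L$, define a multilinear form on tuples by
\[
T_m(y^1,\dots,y^m)=\frac1m\sum_{|u|=m}a(u)\,\kappa_m(y^1_{u_1},\dots,y^m_{u_m}).
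\]
It is invariant under rotation of its arguments. Moreover $T_m(G,\dots,G)=D_m^2$ and $T_m(S,\dots,S)=0$.

For $X\in\{G,S\}$, let $A^X_w$ be the Appell polynomial of the law of $X$, evaluated at $X$. By Lemma \ref{appell}(b),
\[
\mathcal L(X):=\sum_{m=3}^LmT_m(\Delta,X,\dots,X)=\sum_i\tau\Bigl(\Delta_i\sum_{2\le|w|<L}a(iw)A_w^X\Bigr).
\]
By \eqref{cyc}, $\sum_{i,w}\sigma_i^{-2}|a(iw)|^2=D^2$. The $A^S_w$ are orthonormal, so $|\mathcal L(S)|\le Dd$.

\medskip\noindent\emph{Arbitrary orders.}
Expanding $G=S+\Delta$, we see that $D^2-\mathcal L(S)$ is a sum of terms with at least two arguments equal to $\Delta$. All the variables have operator norm at most $q+3$. Writing cumulants in terms of moments and using H\"older's inequality, we get
\[
|\kappa_m(\dots,\Delta_i,\dots,\Delta_j,\dots)|\le K\|\Delta_i\|_2\|\Delta_j\|_2 .
\]
With \eqref{weight} and Proposition \ref{cumulants}(c), this gives $D^2\le Dd+K\beta^{1/4}d^2$. Either $D\le d$, or $d^2\le Dd$. The assertion follows in both cases.

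\medskip\noindent\emph{Equal orders.}
The preceding estimate loses powers of $n$. We use instead an expansion in which the two arguments $\Delta$ are always adjacent. Multilinearity and rotation invariance give
\begin{align*}
D_3^2&=\tfrac32T_3(\Delta,G,G)+\tfrac32T_3(\Delta,S,S)+\tfrac12T_3(\Delta,\Delta,S)-\tfrac12T_3(\Delta,\Delta,G),\\
D_4^2&=2T_4(\Delta,G,G,G)+2T_4(\Delta,S,S,S)+T_4(\Delta,\Delta,S,S)-T_4(\Delta,\Delta,G,G).
\end{align*}
Thus $D^2=\frac12\mathcal L(G)+\frac12\mathcal L(S)+\mathcal R$, where $\mathcal R$ collects the last two terms of each line.

Consider the Gram matrix of $(A^G_w)_{1\le|w|\le3}$. By Lemma \ref{appell}(c) and Proposition \ref{cumulants}(a), its distance to the identity in operator norm is at most
\[
K\bigl(\|\kappa_3\|+\|\kappa_3\|^2+\|\kappa_4\|+\|\kappa_5\|+\|\kappa_6\|\bigr)\le K(\theta+\theta^2).
\]
Hence $\|\sum_{1\le|w|\le3}c(w)A_w^G\|_2\le(1+K\theta)\|c\|$, and so $|\mathcal L(G)|\le(1+K\theta)Dd$.

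A polynomial of degree two in $G$ or in $S$ lies in the sum of the chaoses of order at most $2q$, and its operator norm depends only on the law of the tuple. The Haagerup inequality therefore gives
\[
\Bigl\|\sum_{1\le|w|\le2}c(w)A^X_w\Bigr\|_{\op}\le K(1+\theta)\|c\|,\qquad X\in\{G,S\}.
\]
Since all variables are centered,
\begin{align*}
\kappa_3(\Delta_i,\Delta_j,X_k)&=\tau(\Delta_i\Delta_jA^X_k),\\
\kappa_4(\Delta_i,\Delta_j,X_k,X_l)&=\tau(\Delta_i\Delta_jA^X_{kl})-\tau(\Delta_iX_l)\tau(\Delta_jX_k).
\end{align*}
Fix $i,j$. By duality and Bessel's inequality, these arrays, indexed by $k$ and by $(k,l)$, have norm at most $K(1+\theta)\|\Delta_i\|_2\|\Delta_j\|_2$. By \eqref{weight} and the Cauchy--Schwarz inequality, $|\mathcal R|\le K\theta(1+\theta)d^2$. Altogether,
\[
D^2\le(1+K\theta)Dd+K\theta(1+\theta)d^2 .
\]
Either $D\le(1+\theta)d$, or the last term is at most $K\theta Dd$. The assertion follows in both cases.
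\end{proof}

\begin{proof}[Proof of Theorems \ref{same} and \ref{mixed}]
Each diagram integral of unit kernels is at most $1$ in modulus, so $\beta\le2^{4q}n^2$. The lower bounds now follow from Lemma \ref{lower}.

For the upper bounds, assume first that $\theta$, respectively $\beta$, is at most a small constant $c>0$. Proposition \ref{cumulants} gives
\[
\|\kappa_m\|\le\Omega^m\|\kappa_4\|^{1+\alpha(m-L)}\qquad(m>L),
\]
where $(\Omega,\alpha)=(2^q,\frac14)$ for Theorem \ref{same} and $(\Omega,\alpha)=(2^q\sqrt n,\frac1{4q-4})$ for Theorem \ref{mixed}. The same inequality holds for each subtuple $G^s=(G_i:\sigma_i^2>s)$, with its own cumulants. Moreover
\[
\int_0^\infty\|\kappa_m(G^s)\|^2\,ds=\sum_{|u|=m}|\kappa(u)|^2\min_a\sigma_{u_a}^2,\qquad
\frac1{\Lambda(u)}\le\min_a\sigma_{u_a}^2\le\frac m{\Lambda(u)} .
\]
Squaring the inequality for $G^s$ and integrating in $s$, we obtain
\[
D_m\le2\,\Omega^m\|\kappa_4\|^{\alpha(m-L)}D_4\qquad(m>L).
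\]
If $c$ is small enough, it follows that $\sum_{m>L}9^mD_m\le K\|\kappa_4\|^\alpha D$.

The number $\eps$ of Theorem \ref{transport} is at most $K\theta$ in the first setting. In the second it is at most $K\beta^{1/4}$, by parts (b) and (c) of Proposition \ref{cumulants}. So $\eps\le1/4$ for small $c$, and Theorem \ref{transport} gives
\[
d_W(F,S_F)\le\bigl(1+K\|\kappa_4\|^{2\alpha}+K\eps\bigr)D.
\]
This proves Theorem \ref{same}, and also Theorem \ref{mixed} when $\beta\le c$.

If $\beta>c$, it suffices to show that $d_W(F,S_F)\le KD$. Let $k\ge0$ be the largest integer for which the fourth cumulant tensor of $(G_1,\dots,G_k)$ has norm at most $c$. Then $k<n'$ and $D_4\ge c\,\sigma_{k+1}/4$. The case already proved applies to $F'=(\sigma_1G_1,\dots,\sigma_kG_k,0,\dots,0)$ and gives $d_W(F',S_{F'})\le KD$. By the triangle inequality,
\[
d_W(F,S_F)\le d_W(F',S_{F'})+2\sqrt n\,\sigma_{k+1}\le KD.\qedhere
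\]
\end{proof}

\begin{corollary}\label{iff}
Fix $q$. Consider a sequence of standardized vectors $F$ in the $q$th Wigner chaos, of arbitrary dimensions. Then $d_W(F,S)\to0$ if and only if $\|\kappa_3\|+\|\kappa_4\|\to0$. In that case
\[
d_W(F,S)\sim\bigl(\|\kappa_3\|^2/9+\|\kappa_4\|^2/16\bigr)^{1/2}.
\]
\end{corollary}

\begin{proof}
Here $\theta/5\le D\le\theta$. Theorem \ref{same} gives $d_W(F,S)\ge\theta/(5+5K\theta)$, so $d_W(F,S)\to0$ forces $\theta\to0$. The converse and the equivalent are immediate from the same theorem.
\end{proof}

For positive semidefinite real matrices, let $d_B(C,C')=\min_{O\in O(n)}\|C^{1/2}-C'^{1/2}O\|$ be the Bures distance.

\begin{corollary}\label{singular}
In the setting of Theorem \ref{mixed}, there is $K=K(q,n)$ such that, for every positive semidefinite real matrix $C$,
\[
K^{-1}\bigl(d_B(C_F,C)+D\bigr)\le d_W(F,S_C)\le d_B(C_F,C)+KD .
\]
Moreover $D\le K\max_i\kappa_4(F_i)^{1/4}$.
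\end{corollary}

\begin{proof}
The couplings $(C_F^{1/2}S,C^{1/2}OS)$ show that $d_W(S_F,S_C)\le d_B(C_F,C)$. With Theorem \ref{mixed}, this gives the upper bound.

Next, $d_W(F,S_C)\ge d_B(C_F,C)$, as in the classical inequality of Gelbrich \cite{Ge}. Indeed, in any coupling we can write $F=C_F^{1/2}e$ and $S_C=C^{1/2}e'$, with orthonormal systems $e,e'$ in a real Hilbert space containing the self-adjoint part of $L^2(\tau)$. The squared cost is an affine function of the matrix $(\langle e_i,e_j'\rangle)$. This matrix has operator norm at most one, so it is a convex combination of orthogonal matrices, and the inequality follows. The triangle inequality now gives $d_W(F,S_F)\le2d_W(F,S_C)$, and Theorem \ref{mixed} yields the lower bound.

Finally, $\Lambda(u)^{-1/2}\le\sigma_{u_a}$ for every $a$. So Proposition \ref{cumulants}(c) gives $D\le K\max_j\kappa_4(\sigma_jG_j)^{1/4}$. By \eqref{schatten}, $\kappa_4^{1/4}$ is a seminorm on the self-adjoint part of each chaos. Hence this maximum is at most $\sqrt n\max_i\kappa_4(F_i)^{1/4}$.
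\end{proof}

\begin{remark}
Two examples show what changes when the orders differ. Let $S_1,S_2,\dots$ be free standard semicircular variables, and let $U_p$ be the monic Chebyshev polynomials of the second kind on $[-2,2]$. Put $Z=N^{-1/2}\sum_{k=3}^{N+2}U_q(S_k)$, where $N\ge\delta^{-4}$ and $\delta\to0$. Both vectors below are standardized.

Take $F=(S_1,\sqrt{1-\delta^2}\,Z+\delta U_q(S_1))$. Then $\kappa_4(F_1)=0$ and $\kappa_4(F_2)=O(\delta^4)$, while $\kappa_{q+1}(F_2,F_1,\dots,F_1)=\delta$. So the exponent $1/4$ in \eqref{diez} and in Corollary \ref{singular} cannot be improved.

Take $F=(S_1,\sqrt{1-2\delta^2}\,Z+\delta W)$ with $W=U_{q-1}(S_1)S_2+S_2U_{q-1}(S_1)$. By freeness and the symmetry $S_2\mapsto-S_2$, every cumulant of order at least three is $O(\delta^2)$. By \eqref{conn}, $\kappa_{2q}(F_2,F_2,F_1,\dots,F_1)\ge\delta^2$. So the term $D_{2q}$ cannot be omitted in Theorem \ref{mixed}.
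\end{remark}

\section{Exact rates in the free Breuer--Major theorem and for Wishart arrays}

Let $(X_k)$ be the unit increments of a non-commutative fractional Brownian motion of index $0<H\le1/2$. Their covariance is $\rho(k)=\frac12(|k+1|^{2H}+|k-1|^{2H}-2|k|^{2H})$. Fix $n$ and $q\ge2$, and set
\[
F_i=N^{-1/2}\sum_{k=(i-1)N}^{iN-1}U_q(X_k),\qquad 1\le i\le n.
\]
These variables lie in the $q$th chaos. The rate given for them in \cite{D} is $O(N^{-1/4})$.

Let $\varphi_r(x)=\sum_k\rho(k)^re^{2\pi\mathrm ikx}$. Since $\sum_{k\ne0}|\rho(k)|\le1$ and $\rho$ is even, we have $\varphi_1\ge0$, and $\varphi_r>0$ for $r\ge2$. The following constants are therefore positive:
\[
s^2=\varphi_q(0),\qquad \gamma_3=\int_0^1\varphi_{q/2}^3\quad(q\text{ even}),\qquad \gamma_4=\sum_{r=1}^{q-1}\int_0^1\varphi_r^2\varphi_{q-r}^2 .
\]

\begin{theorem}
For $0<H\le1/2$ and fixed $n,q$, as $N\to\infty$,
\[
d_W(F,S_F)\sim\frac{\gamma_3}{3s^2}\sqrt{\frac nN}\quad(q\text{ even}),\qquad
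d_W(F,S_F)\sim\frac{\gamma_4}{4s^3}\,\frac{\sqrt n}N\quad(q\text{ odd}).
\]
The distance $d_W(F,sS)$ to the limit has exact order $N^{-1/2}$ for even $q$, and $N^{-1}$ for odd $q$.
\end{theorem}

\begin{proof}
Since $\sum_k|k||\rho(k)|^q<\infty$, we have $C_F=s^2I_n+O(1/N)$. The third cumulants vanish for odd $q$. Let $a,b,c,d$ run over the blocks of indices that define $F_i,F_j,F_k,F_l$. The product formula gives
\begin{align*}
\kappa_3(F_i,F_j,F_k)&=N^{-3/2}\sum_{a,b,c}\bigl(\rho(a-b)\rho(b-c)\rho(c-a)\bigr)^{q/2}\qquad(q\text{ even}),\\
\kappa_4(F_i,F_j,F_k,F_l)&=N^{-2}\sum_{r=1}^{q-1}\sum_{a,b,c,d}\rho(a-b)^r\rho(b-c)^{q-r}\rho(c-d)^r\rho(d-a)^{q-r}.
\end{align*}
Use the differences of the indices as summation variables. By dominated convergence, $\sqrt N\kappa_3$ and $N\kappa_4$ tend to $\gamma_3$ and $\gamma_4$ when all the blocks coincide, and to $0$ otherwise. Since every $\sigma_i\to s$, Theorem \ref{same} gives the two equivalents.

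Finally, $d_B(C_F,s^2I_n)=O(1/N)$. As in the proof of Corollary \ref{singular}, it follows that $\frac12d_W(F,S_F)\le d_W(F,sS)\le d_W(F,S_F)+O(1/N)$.
\end{proof}

In the second application the dimension grows. Let $(S_{ak})_{a\le p,\,k\le N}$ be free standard semicircular variables, and let $E_1,\dots,E_{p^2}$ be Hermitian $p\times p$ matrices with $\Tr(E_iE_j)=\delta_{ij}$. The coordinates of the associated Wishart array are
\[
F_i=N^{-1/2}\sum_{k=1}^N\sum_{a,b=1}^pE_i(a,b)\,(S_{ak}S_{bk}-\delta_{ab}),\qquad1\le i\le p^2 .
\]

\begin{proposition}
Along any sequence of pairs $(p,N)$, we have $d_W(F,S)\to0$ if and only if $p^3/N\to0$. In that case $d_W(F,S)\sim\frac13\sqrt{p^3/N}$.
\end{proposition}

\begin{proof}
The vector $F$ is standardized and lies in the second chaos. By \eqref{conn}, $\kappa(u)=N^{1-m/2}\Tr(E_{u_1}\cdots E_{u_m})$. The norm of this tensor is unchanged if the $E_i$ are replaced by the matrix units. Hence $\|\kappa_m\|^2=N^{2-m}p^m$, and Corollary \ref{iff} applies.
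\end{proof}

The same threshold governs the Gaussian approximation of classical Wishart matrices in total variation \cite{BDER,JL}.

\section{Open problems}

\begin{enumerate}
\item For components of different orders, the constant of Theorem \ref{mixed} depends on the dimension. Which smallness condition gives an asymptotic equality uniformly in $n$?
\item What is the best dependence on $q$ of the constant in Theorem \ref{same}?
\item Theorem \ref{transport} asks for small Hilbert--Schmidt norms. Do small operator norms of the cumulant tensors suffice? This could lead to exact rates for whole processes.
\end{enumerate}

\end{document}
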